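# Identification and Minimax Estimation of Matrix-Variate Factor Time Series with Prominent Noise of Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a matrix-variate factor series contaminated by prominent low-rank noise. Such noise is usually separated from the factors by assuming that it is white. We ask how much of it the matrix structure alone can separate, when the noise may have any strength, orientation and dynamics. The answer depends on two integers: the number $r_2$ of columns of the factor matrix, and the largest number $k$ of noise factors present in a linear combination of the rows of the data. If $2k<r_2$, the front loading space can be estimated at the minimax rate of the model without prominent noise. If $k<r_2\le 2k$, the space is still identified, but the minimax rate has an additional term. When the remaining errors are isotropic, this term decays like $T^{-1/4}$ in the sample size $T$. If $k\ge r_2$, the space is not identified. A three-step projected estimator, which uses no autocovariances, attains the optimal rates and also determines the number of rows of the factor matrix.

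**Keywords:** Diverging Noise, Factor Model, Identification, Matrix Time Series, Minimax Rate

## 1 Introduction

Many economic and environmental panels are recorded as sequences of matrices. A standard way to reduce their dimension is the factor model of Wang et al. (2019),

$$Y_t=AX_tP'+E_t,\qquad t=1,\dots,T,$$

where $Y_t$ is $p_1\times p_2$ and the latent factor $X_t$ is $r_1\times r_2$. The loading spaces are estimated either from lagged autocovariances (Wang et al., 2019; Han et al., 2024a) or from contemporaneous covariances (Chen and Fan, 2023; Yu et al., 2022). Both approaches gain from first projecting the data in one direction. For strong factors and $p_1\asymp p_2$, Han et al. (2024a) obtain the rate $(p_2T)^{-1/2}$ for the front loading space under white noise. Yu et al. (2022) obtain $(p_2T)^{-1/2}+(p_1p_2)^{-1}$ under weakly correlated noise. These rates require the noise covariance to be bounded.

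Gao and Tsay (2023a), following Gao and Tsay (2023b), point out that the noise in real data can be as prominent as the factors. They propose the specification

$$E_t=L_2\xi_tR_2'+\eta_t, \tag{1.1}$$

where $\xi_t$ is a $k_1\times k_2$ white noise, the loadings $L_2$ and $R_2$ diverge, and $\eta_t$ has bounded covariance. Factors and noise then both produce large eigenvalues. The authors conclude that cross-sectional principal components cannot tell them apart, and they use autocovariances instead. Their error bound is $T^{-1/2}$ at best, and it worsens when the noise is stronger than the factors. The method relies on $\xi_t$ being white: if $\xi_t$ is strong and serially correlated, it is taken for a factor.

We ask whether whiteness is needed. *How much prominent noise can a matrix factor model tolerate if nothing is assumed about the strength, orientation or dynamics of that noise?*

A vector factor model tolerates none. A matrix model has some redundancy, because the front loading space appears once for each of the $r_2$ columns of $X_t$. Consider a linear combination $b'Y_t$ of the rows. If $b$ is not orthogonal to $A$, this vector series has at least $r_2$ factors. If $b$ is orthogonal to $A$, it has only noise factors, and under (1.1) there are at most $k_2$ of them. When $k_2<r_2$, counting factors therefore reveals the loading space.

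The difficulty is to turn this count into an estimator and to find its optimal accuracy. Let $k$ be the largest number of noise factors in a row combination, and let $\lambda$ be the strength of the factors. When $\eta_t$ is isotropic and $\lambda\gtrsim 1+p_1p_2/T$, we show that the minimax rate is

$$
\begin{cases}
\sqrt{\dfrac{p_1}{\lambda T}}, & 2k<r_2,\\[2mm]
\sqrt{\dfrac{p_1}{\lambda T}}+\dfrac{1}{\sqrt\lambda\,T^{1/4}}, & k<r_2\le 2k,\\[2mm]
1, & r_2\le k.
\end{cases}
\tag{1.2}
$$

We also find the rates when $\eta_t$ is not isotropic or is serially correlated. Neither the strength of the prominent noise nor its angles with the factor loadings enter the bounds. The noise need not have the form (1.1), and it need not be stationary or have moments.

Several lines of work are related. Firstly, models with several multilinear terms have been identified through known constraints (Chen et al., 2020), through orthogonality (Cen, 2025), or through rank conditions on the combined loadings (De Lathauwer, 2008). We impose none of these. Secondly, Yang and Ma (2025) and Song et al. (2026) obtain minimax results for a subspace shared by several data matrices. Their rates depend on an angle between the individual subspaces, while ours are uniform over all angles. Thirdly, counts of the type "fewer than all" and "fewer than half" are classical in coding with subspaces (Kötter and Kschischang, 2008), in factor analysis (Anderson and Rubin, 1956) and in regression with invalid instruments (Kang et al., 2016). Fourth-root rates are likewise familiar from singular models such as mixtures (Chen, 1995). These ideas motivated our arguments. To our knowledge, the thresholds and rates in (1.2) are new.

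Section 2 presents the model and the estimator, and Section 3 states the theory. Section 4 gives two examples and Section 5 concludes. Proofs are in the Appendix.

We identify a matrix $x$ with $\mathrm{vec}(x)$, and write $\langle x,y\rangle=\mathrm{tr}(x'y)$ and $|x|=\langle x,x\rangle^{1/2}$. The spectral norm is $\|\cdot\|$, the $j$-th largest eigenvalue is $\mu_j(\cdot)$, and the smallest singular value is $\sigma_{\min}(\cdot)$. The column space of $A$ is $\mathcal M(A)$, and $\Pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. For subspaces of equal dimension,

$$\mathrm{dist}(\mathcal U,\mathcal W)=\|\Pi_{\mathcal U}-\Pi_{\mathcal W}\|=\max_{b\perp\mathcal W,\ |b|=1}|\Pi_{\mathcal U}b|.$$

In dimension $r_1$, this is within a factor $\sqrt{r_1}$ of the discrepancy $D$ of Gao and Tsay (2023a).

## 2 Models and Methodology

### 2.1 Setting

We consider the model

$$Y_t=S_t+\eta_t,\qquad S_t=AX_tP'+N_t, \tag{2.1}$$

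where $A'A=I_{r_1}$, $P'P=I_{r_2}$ and $r_1<p_1$. The target is $\mathcal U=\mathcal M(A)$. Results for $\mathcal M(P)$ follow by transposing the data.

The prominent noise $N_t$ takes values in an unknown linear space $\mathcal N$ of $p_1\times p_2$ matrices. Define the *row order* of $\mathcal N$ as

$$\kappa(\mathcal N)=\max_{b\in\mathbb R^{p_1}}\dim\{N'b:N\in\mathcal N\}.$$

Under (1.1), $\kappa(\mathcal N)\le k_2$, whatever $k_1$ is. In general $\kappa(\mathcal N)\le\dim\mathcal N$, so any noise with at most $k$ spikes has row order at most $k$.

We use two alternative conditions on the weak noise. They are sub-Gaussian analogues of conditions (A1) and (A2) in Gao and Tsay (2023a).

**(A1)** The $\eta_t$ are independent over $t$, and $E\exp\langle x,\eta_t\rangle\le\exp(|x|^2/2)$ for all $x$. For a given $\omega\in[0,1/2]$ and some unknown $\sigma^2$, we have $\|\mathrm{Cov}(\mathrm{vec}\,\eta_t)-\sigma^2I\|\le\omega$ for all $t$.

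**(A2)** For all $x_1,\dots,x_T$, $E\exp\big(\sum_t\langle x_t,\eta_t\rangle\big)\le\exp\big(\sum_t|x_t|^2/2\big)$.

The constants in the exponents fix the scale of the data. In (A1), $\omega=0$ means isotropic errors. The value $\omega=1/2$ imposes no further restriction, since every covariance between $0$ and $I$ is within $1/2$ of $I/2$. Condition (A2) allows serial correlation, as in a stationary Gaussian process with bounded spectral density.

### 2.2 Estimation

#### 2.2.1 Counting the Factors in a Row Combination

Suppose $\kappa(\mathcal N)\le k$. For each $b\perp\mathcal U$, we have $b'S_tv=0$ for all $v$ in a subspace of codimension at most $k$. We therefore look for a space $\mathcal W$ such that, for each $b\perp\mathcal W$, the series $b'Y_tv$ resembles weak noise on such a subspace.

There are two ways to detect a wrong candidate. Write $b=b_0+\epsilon a$, with $b_0\perp\mathcal U$ and $a$ a unit vector in $\mathcal U$.

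If $k<r_2$, the subspace attached to $b$ meets $\mathcal M(P)$. For $v$ in the intersection, $b'Y_tv$ has an excess variance of order at least $\lambda\epsilon^2$. This signal is quadratic in $\epsilon$, and it leads to the fourth root in (1.2).

If $2k<r_2$, we can also choose $v$ so that $b_0'N_tv=0$. Then $b'Y_tv$ has an excess covariance with $a'Y_tv$ of order at least $\lambda\epsilon$, which is linear in $\epsilon$.

The criterion in Step 3 below responds to both signals. Two projections come first and reduce the problem to a fixed dimension.

#### 2.2.2 Sample Estimation

The inputs are $r_1$, the bound $k<r_2$, and an integer $d\ge r_1r_2+\dim\mathcal N$. We assume $p_1p_2>d$ and put

$$p=p_1+p_2,\qquad q=\min(p_2,4d),\qquad \ell=\min(p_1,4d^2).$$

Then $\ell q>d$. Let $T=3n$, and divide the sample into consecutive blocks $I_1,I_2,I_3$ of length $n$. Second-moment matrices are always those of the vectorized data.

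**Step 1 (column projection).** Compute the $d$ leading unit eigenvectors of the second-moment matrix of $\{Y_t:t\in I_1\}$, and fold them into $p_1\times p_2$ matrices $M_1,\dots,M_d$. Let $Q$ consist of the $q$ leading eigenvectors of $\sum_iM_i'M_i$.

**Step 2 (row projection).** Compute the $d$ leading eigenvectors of the second-moment matrix of $\{Y_tQ:t\in I_2\}$, and fold them into $p_1\times q$ matrices. Let $R$ be a $p_1\times\ell$ semi-orthogonal matrix whose column space contains all their columns.

**Step 3 (separation).** Let $\widehat C$ be the second-moment matrix of $\{R'Y_tQ:t\in I_3\}$. Define

$$\widehat H=\widehat C-\mu_{\ell q}(\widehat C)I,\qquad \Phi=\widehat H^2\big(\tau_0^2\widehat H+\Delta_0^2I\big)^{-1},$$

where

$$(\tau_0,\Delta_0)=\begin{cases}(n^{-1/2},\ n^{-1/2}+\omega)&\text{under (A1)},\\ (\sqrt{p/n},\ 1+p/n)&\text{under (A2)}.\end{cases}$$

For $b\in\mathbb R^\ell$ and a subspace $\mathcal W\subset\mathbb R^\ell$, put

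$$\Phi_b=(I_q\otimes b)'\Phi(I_q\otimes b),\qquad J(\mathcal W)=\max_{b\perp\mathcal W,\ |b|=1}\mu_{k+1}(\Phi_b), \tag{2.2}$$

with $J(\mathbb R^\ell)=0$. Choose an $r_1$-dimensional $\widehat{\mathcal W}$ that minimizes $J$ to within an additive error of one. The estimator is $\widehat{\mathcal U}=R\widehat{\mathcal W}$.

**Remark 1.** (i) Projecting in one direction to estimate the other follows Yu et al. (2022), Han et al. (2024a) and Gao and Tsay (2023a). Folding eigenvectors is also used by Han et al. (2024b). Here the projections retain the prominent noise, and (2.2) removes its effect by discarding $k$ eigenvalues.

(ii) Step 3 is nonconvex, but its dimension is bounded in terms of $d$. The map $b\mapsto\mu_{k+1}(\Phi_b)$ is $2\|\Phi\|$-Lipschitz on the unit sphere, and $\|\Phi\|\le n\|\widehat C\|$. For fixed $d$, a grid search therefore computes $\widehat{\mathcal U}$ in time polynomial in $p_1$, $p_2$, $T$ and $\max_t|Y_t|$. The degree grows with $d$, and we do not claim that this search is practical.

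## 3 Theoretical Properties

Throughout, $r_1$, $r_2$, $m$ and $d\ge r_1r_2+m$ are fixed, $0\le k\le m$, and $\alpha\in(0,1/10]$. Constants depend only on $d$ and $\alpha$.

**Assumption 1.** All $N_t$ lie in a nonrandom linear space $\mathcal N$ with $\dim\mathcal N\le m$ and $\kappa(\mathcal N)\le k$.

**Assumption 2.** The process $\{\eta_t\}$ is independent of $\{(X_t,N_t)\}$ and satisfies (A1) or (A2).

**Assumption 3.** With probability at least $1-\alpha$,

$$\frac1n\sum_{t\in I_j}\langle S_t,x\rangle^2\ge\lambda\,|A'xP|^2\qquad\text{for all }x\in\mathbb R^{p_1\times p_2}\text{ and }j=1,2,3. \tag{3.1}$$

Assumption 3 says that the noise does not cancel the factors. Since $\langle S_t,x\rangle=\langle X_t,A'xP\rangle+\langle N_t,x\rangle$, it holds if, in each block, the residuals from regressing $\mathrm{vec}\,X_t$ on $\mathrm{vec}\,N_t$ have second-moment matrix at least $\lambda I$. This sufficient condition does not depend on the scale of $N_t$. There is no upper bound on the strength of the factors or of the noise.

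We first consider identification from the prominent part $S_t$, dropping the time index.

**Proposition 1.** *Let $S=AXP'+N$ have finite second moments. Suppose that $E[\mathrm{vec}X(\mathrm{vec}X)']$ is nonsingular and that $N$ lies in a space of row order at most $k$. Then*

$$\mathcal U^\perp=\{b:\mathrm{rank}\,E(S'bb'S)\le k\} \tag{3.2}$$

*in each of the following cases:*

*(i) $k<r_2$ and $E[\mathrm{vec}X(\mathrm{vec}N)']=0$;*

*(ii) $2k<r_2$, with arbitrary dependence between $X$ and $N$.*

*Both bounds on $k$ are sharp. If the bound fails, two models of the same kind can give the same law of $S$ while their loading spaces are at distance one.*

For the rates, define

$$\psi_0=\sqrt{\frac{p_1}{\lambda T}}+\frac{\omega}{\lambda},\qquad \psi_1=\psi_0+\frac{T^{-1/4}+\omega^{1/2}}{\sqrt\lambda}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold with (A1), and $k<r_2$. There are constants $C_1$ and $C$ such that, if*

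$$\lambda\ge C_1(1+p_1p_2/T), \tag{3.3}$$

*then with probability at least $1-2\alpha$,*

$$\mathrm{dist}(\widehat{\mathcal U},\mathcal U)\le\begin{cases}C\psi_0,&2k<r_2,\\ C\psi_1,&k<r_2\le2k.\end{cases}$$

*In both cases, $\|(I-RR')A\|\le C\psi_0$ on the same event.*

**Theorem 2.** *Under (A2), Theorem 1 holds with $\psi_0$ and $\psi_1$ replaced by*

$$\sqrt{\frac{p}{\lambda T}}+\frac1\lambda\qquad\text{and}\qquad\sqrt{\frac{p}{\lambda T}}+\frac1{\sqrt\lambda}.$$

**Remark 2.** (i) The last statement of Theorem 1 locates the difficulty in the middle regime. A space of bounded dimension that nearly contains $\mathcal U$ can be found at the rate $\psi_0$. The slower part is finding $\mathcal U$ inside it, which is why the fourth-root term does not involve $p_1$.

(ii) An upper bound on the row order is enough. If Step 3 uses $\bar k$ with $k\le\bar k<r_2$, the proof gives the second rate in general and the first rate when $k+\bar k<r_2$.

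(iii) Theorems 1 and 2 apply to a tensor series through its mode-1 unfolding. Then $r_2$ is the product of the ranks of the other modes.

The next result shows that these rates cannot be improved. Let $\mathcal P$ be the class of models that satisfy Assumptions 1–3 with (A1), for given dimensions and given $(m,k,\lambda,\omega,\alpha)$.

**Theorem 3.** *There are constants $c>0$ and $T_0$ such that, if $T\ge T_0$ and $\lambda\ge1+p_1/T$,*

$$\inf_{\widetilde{\mathcal U}}\ \sup_{\mathcal P}\ \Pr\{\mathrm{dist}(\widetilde{\mathcal U},\mathcal U)\ge c\psi\}\ge\frac14,\qquad \psi=\begin{cases}\psi_0,&2k<r_2,\\ \psi_1,&k<r_2\le2k,\\ 1,&r_2\le k.\end{cases}$$

*The infimum is over all estimators. The bound already holds over Gaussian models in which the prominent noise is either absent or of the form (1.1), with $k_1=1$ and strength of order $\lambda$.*

**Remark 3.** (i) Theorems 1 and 3 determine the minimax rate under (3.3). The rate $\psi_0$ is also the minimax rate when $k=0$, so prominent noise costs only a constant factor when $2k<r_2$. Since (A2) includes (A1) with $\omega=1/2$, the rates of Theorem 2 are optimal when $p_2=O(p_1)$.

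(ii) The fourth-root term is not caused by allowing white factors. The proof shows that it persists when the factors and the prominent noise are AR(1) processes with a common coefficient.

(iii) The lower bounds concern a class in which dynamics need not distinguish factors from noise. They do not apply when the noise is known to be white and the factors are known to be autocorrelated.

White-noise tests for the factor order are unavailable in our setting, but the criterion (2.2) can replace them. Steps 1 and 2 do not use $r_1$, so we may define

$$\widehat r_1=\min\Big\{s:\min_{\dim\mathcal W=s}J(\mathcal W)\le K_T\Big\}.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $k<r_2$, and (3.1) holds with probability tending to one. If $1+p_1p_2/T=o(\lambda)$, $K_T\to\infty$ and $K_T\Delta_0=o(\lambda)$, then $\Pr(\widehat r_1=r_1)\to1$.*

## 4 Examples

The following examples are analytical. We report no simulations.

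**Example 1.** Consider the model of Gao and Tsay (2023a), with strength parameters $\delta_1$ for the factors and $\delta_2$ for the noise. Suppose the standardized factors and $\xi_t$ are jointly stationary and ergodic, with a nonsingular joint covariance. Then (3.1) holds with probability tending to one, for some $\lambda\asymp(p_1p_2)^{1-\delta_1}$. Condition (3.3) holds if $p_1p_2\to\infty$ and $(p_1p_2)^{\delta_1}=o(T)$. For strong factors ($\delta_1=0$), the minimax rates under (A1) are as follows, for noise of unrestricted strength.

| Orders | Isotropic $\eta_t$ | Any bounded covariance |
|---|---|---|
| $2k_2<r_2$ | $(p_2T)^{-1/2}$ | $(p_2T)^{-1/2}+(p_1p_2)^{-1}$ |
| $k_2<r_2\le2k_2$ | $(p_2T)^{-1/2}+(p_1p_2)^{-1/2}T^{-1/4}$ | $(p_2T)^{-1/2}+(p_1p_2)^{-1/2}$ |
| $r_2\le k_2$ | $1$ | $1$ |

The first row recovers the rates that Han et al. (2024a) and Yu et al. (2022) obtain without prominent noise.

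For weaker factors, take $p_1\asymp p_2$, $\omega=0$ and $2k_2<r_2$. Our rate is $p^{\delta_1-1/2}T^{-1/2}$. When $\delta_2<\delta_1$ and $\delta_2\le1/2$, Theorem 1 of Gao and Tsay (2023a) gives the larger bound $p^{2(\delta_1-\delta_2)}T^{-1/2}$ and requires white noise.

The simulation design of that paper has $(r_1,r_2)=(2,3)$ and $(k_1,k_2)=(1,2)$. It lies in the middle regime in both directions. Both loading spaces are therefore identified without lags, although the contemporaneous estimator examined there fails.

**Example 2.** Let $N_t=\xi_tW$, where $\xi_t$ is a scalar series and $W$ is any fixed matrix, possibly of full rank. Then $m=k=1$. This one extra factor is harmless if $r_2\ge3$, produces the fourth-root term if $r_2=2$, and destroys identification if $r_2=1$.

The usual eigenanalyses fail here for every $r_2$. Take $W=cv'$ with $c\perp\mathcal U$ and $v\in\mathcal M(P)$, and let $\xi_t$ be a sufficiently strong AR(1) process independent of the factors. At the population level, the leading eigenvector of both the covariance-based and the autocovariance-based matrix is then $c$, even after projection on the true $P$.

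## 5 Concluding Remarks

A factor matrix with $r_2$ columns identifies its front loading space against noise of row order up to $r_2-1$, with no help from dynamics. Noise of row order below $r_2/2$ does not affect the optimal rate. Between these thresholds the rate is slower, and we have determined it up to constants.

Our results concern the loading space. The factors themselves cannot be recovered without further conditions, because $\mathcal N$ may contain matrices of the form $AXP'$. Three questions remain open: the rates when (3.3) fails, the rates under the arbitrary dependence of Proposition 1(ii), and a fast algorithm for Step 3.

## Appendix: Proofs

The constant $C$ may change from line to line.

**Proof of Proposition 1.** If $b\perp\mathcal U$, then $S'b=N'b$ lies in a space of dimension at most $k$, so the rank in (3.2) is at most $k$.

Suppose $A'b\ne0$. In case (i), $E(S'bb'S)\succeq E(PX'A'bb'AXP')$, and the right side has rank $r_2>k$. In case (ii), consider the vectors $v\in\mathcal M(P)$ orthogonal to $\{N'b:N\in\mathcal N\}$. They form a space of dimension at least $r_2-k>k$. For each nonzero $v$ in it, $E(b'Sv)^2=E(b'AXP'v)^2>0$. This proves (3.2).

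For sharpness, fix the last $r_1-1$ columns of $A$ and give them independent Gaussian factors. We omit their contribution to $S$. Let $e,f$ be orthonormal and orthogonal to these columns, and let $x,z$ be independent $N(0,I_{r_2})$ vectors.

If $k\ge r_2$, take $S=ex'P'+fz'P'$. Either term can serve as the factor term, with the other as noise.

If $2k\ge r_2$, write $x=x_0+x_1$, where $x_0$ and $x_1$ are supported on disjoint sets of at most $k$ coordinates. Then

$$(ex_0'+fx_1')P'=ex'P'+(f-e)x_1'P'=fx'P'+(e-f)x_0'P'.$$

In both constructions the first loading vector may be $e$ or $f$. $\square$

To prove Theorems 1 and 2 we need five lemmas. Consider a sample $z_t=s_t+e_t$ of length $n$. Let $\widehat C$ and $G$ be the second-moment matrices of $z_t$ and $s_t$, and put $\|x\|_G=\langle x,Gx\rangle^{1/2}$. Call the sample $(\tau,\Delta)$-*regular* if $0<\tau^2\le\Delta$, $\mathrm{rank}\,G\le d$, and for some $\sigma^2$ the matrix $H=\widehat C-\sigma^2I$ satisfies

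$$|\langle x,(H-G)y\rangle|\le\tau\big(\|x\|_G|y|+|x|\,\|y\|_G\big)+\Delta|x||y|\qquad\text{for all }x,y. \tag{A.1}$$

In Steps 1–3, $s_t$ is $S_t$, $S_tQ$ and $R'S_tQ$, respectively.

**Lemma 1.** *Under Assumptions 1 and 2, there is a constant $C_0\ge1$ such that the following holds with probability at least $1-\alpha$. For $j=1,2,3$, the sample of Step $j$ is $(\tau_j,\Delta_j)$-regular, where $\tau_j=C_0\sqrt{\nu_j/n}$ and*

- *under (A1), $(\nu_1,\nu_2,\nu_3)=(p_1p_2,p_1,1)$ and $\Delta_j=\tau_j+\tau_j^2+\omega$;*
- *under (A2), $(\nu_1,\nu_2,\nu_3)=(p_1p_2,p,p)$ and $\Delta_j=C_0+\tau_j^2$.*

**Proof.** Condition on $\{(X_t,N_t)\}$ and fix a block. Let $\mathbf S$ and $\mathbf E$ be the $n\times p_1p_2$ matrices with rows $(\mathrm{vec}\,S_t)'$ and $(\mathrm{vec}\,\eta_t)'$. Then $\mathrm{rank}\,\mathbf S\le r_1r_2+m\le d$. Let the columns of $O$ be an orthonormal basis of $\mathcal M(\mathbf S)$.

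Projecting the data amounts to restricting $x$ and $y$ to a linear space $\mathcal T_j$. This space consists of all matrices for $j=1$, those of the form $\bar xQ'$ for $j=2$, and those of the form $R\bar xQ'$ for $j=3$. We have

$$\langle x,(H-G)y\rangle=\frac{\langle\mathbf Sx,\mathbf Ey\rangle+\langle\mathbf Ex,\mathbf Sy\rangle}{n}+\Big\{\frac{\langle\mathbf Ex,\mathbf Ey\rangle}{n}-\sigma^2\langle x,y\rangle\Big\},$$

and $|\mathbf Sx|=\sqrt n\,\|x\|_G$. It therefore suffices to show that, for all unit $x,y\in\mathcal T_j$,

$$|O'\mathbf Ey|\le\sqrt n\,\tau_j,\qquad \big|n^{-1}\langle\mathbf Ex,\mathbf Ey\rangle-\sigma^2\langle x,y\rangle\big|\le\Delta_j. \tag{A.2}$$

For fixed unit $w$ and $y$, the variable $w'\mathbf Ey$ is sub-Gaussian with variance proxy one. The unit sphere of an $h$-dimensional space has a $1/4$-net with at most $9^h$ points. The supremum of a quadratic, bilinear or trilinear form, in absolute value, is at most four times its maximum over such nets (see Vershynin, 2018, Chapter 4, for this argument).

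Under (A1), condition also on the earlier blocks. Then $\mathcal T_j$ is fixed and has dimension $h\le16d^3\nu_j$. A union bound over nets gives $|O'\mathbf Ey|\le C\sqrt h$. For fixed unit $x$, the variables $\langle\eta_t,x\rangle^2$ are independent and sub-exponential, with means within $\omega$ of $\sigma^2$. Bernstein's inequality and a union bound show that the second quantity in (A.2) is at most $C(\sqrt{h/n}+h/n)+\omega$.

Under (A2), take $\sigma=0$. For $j=1$, the net argument gives $|O'\mathbf Ey|\le C\sqrt{p_1p_2}$ and $|\mathbf Ey|\le C\sqrt{n+p_1p_2}$. For $j=2,3$, apply it to the trilinear form $(w,a,v)\mapsto w'\mathbf E\,\mathrm{vec}(av')$. This gives the same bounds with $p$ in place of $p_1p_2$, uniformly over unit matrices of rank one. Whatever $Q$ and $R$ are, a unit $y\in\mathcal T_j$ has rank at most $q$. It is thus a combination of unit rank-one matrices whose coefficients have absolute sum at most $\sqrt q$, and (A.2) follows.

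In each case the constants can be chosen so that a block fails with probability at most $\alpha/3$. $\square$

For a regular sample, define the seminorm

$$[x]=\sup_{y\ne0}\frac{|\langle x,Hy\rangle|}{\tau\|y\|_G+\Delta|y|}.$$

**Lemma 2.** *A $(\tau,\Delta)$-regular sample has the following properties.*

*(i) $\frac12G-3\Delta I\preceq H\preceq\frac32G+3\Delta I$. All eigenvalues of $H$ other than the $d$ largest lie in $[-3\Delta,\Delta]$.*

*(ii) If $Gx=0$, then $[x]\le|x|$. If $x$ is orthogonal to the $d$ leading eigenvectors of $\widehat C$, then $[x]\le3|x|$.*

*(iii) Let $|x|=1$ and $g=\|x\|_G^2$. If $g\ge12\Delta$, then $[x]^{-1}\le4(\tau g^{-1/2}+\Delta g^{-1})$. If $[x]\le K$ with $K\ge1$, then $g\le20K^2\Delta$.*

**Proof.** (i) Take $y=x$ in (A.1), and use $2\tau\|x\|_G|x|\le\frac12\|x\|_G^2+2\Delta|x|^2$. This gives the matrix inequalities and the lower bound on the eigenvalues. On $\ker G$, which has codimension at most $d$, (A.1) gives $\langle x,Hx\rangle\le\Delta|x|^2$. Hence $\mu_{d+1}(H)\le\Delta$.

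(ii) The first claim follows from (A.1). For the second, (i) gives $|Hx|\le3\Delta|x|$.

(iii) Taking $y=x$ in the definition of $[x]$ and using (i),

$$g/2-3\Delta\le[x]\,(\tau\sqrt g+\Delta).$$

If $g\ge12\Delta$, the left side is at least $g/4$, which proves the first claim. If $[x]\le K$, the right side is at most $g/4+K^2\Delta+K\Delta$, which proves the second. $\square$

The next lemma contains the dimension count.

**Lemma 3.** *Suppose Assumption 1 and (3.1) hold. Let $R$ and $Q$ be semi-orthogonal, with $R'A$ and $Q'P$ of full column rank, $\sigma_{\min}^2(R'A)\ge1/2$ and $\sigma_{\min}^2(Q'P)\ge1/4$. Suppose the sample $\{R'Y_tQ\}$ from one block is $(\tau,\Delta)$-regular, with $\lambda\ge96\Delta$. Put $\bar{\mathcal U}=\mathcal M(R'A)$.*

*(i) If $b\perp\bar{\mathcal U}$, then $[bv']\le|b||v|$ for all $v$ in a subspace of codimension at most $k$.*

*(ii) Let $|b|=1$ and $K\ge1$. Suppose $[bv']\le K|v|$ for all $v$ in a subspace $\mathcal H$ of codimension at most $h$. Then*

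$$|\Pi_{\bar{\mathcal U}}b|\le\begin{cases}CK\sqrt{\Delta/\lambda},&h<r_2,\\ CK\big(\tau/\sqrt\lambda+\Delta/\lambda\big),&h+k<r_2.\end{cases}$$

**Proof.** (i) Take $v$ orthogonal to $\{Q'N'Rb:N\in\mathcal N\}$, a space of dimension at most $k$. Then $b'R'S_tQv=0$ for all $t$, so $\|bv'\|_G=0$. Now apply Lemma 2(ii).

(ii) Let $\bar{\mathcal V}=\mathcal M(Q'P)$, which has dimension $r_2$. By (3.1), for every $a$ and every unit $v\in\bar{\mathcal V}$,

$$\|av'\|_G^2\ge\lambda|A'Ra|^2|P'Qv|^2\ge(\lambda/8)\,|\Pi_{\bar{\mathcal U}}a|^2. \tag{A.3}$$

If $h<r_2$, choose a unit $v\in\mathcal H\cap\bar{\mathcal V}$. By (A.3) and Lemma 2(iii), $(\lambda/8)|\Pi_{\bar{\mathcal U}}b|^2\le20K^2\Delta$.

If $h+k<r_2$, write $b=b_0+\epsilon a$, where $b_0\perp\bar{\mathcal U}$, $\epsilon=|\Pi_{\bar{\mathcal U}}b|$, and $a\in\bar{\mathcal U}$ is a unit vector. Intersect $\mathcal H\cap\bar{\mathcal V}$ with the subspace that (i) provides for $b_0$. The intersection has dimension at least $r_2-h-k\ge1$, so it contains a unit vector $v$. Then

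$$\epsilon\,[av']\le[bv']+[b_0v']\le K+1.$$

By (A.3), $\|av'\|_G^2\ge\lambda/8\ge12\Delta$. The first part of Lemma 2(iii) completes the proof. $\square$

Let $\mathcal E$ be the event that (3.1) and the conclusion of Lemma 1 both hold. It has probability at least $1-2\alpha$. Each $\Delta_j$ is at most $C(1+p_1p_2/T)$, so (3.3) with $C_1$ large gives $\lambda\ge128\max_j\Delta_j$.

**Lemma 4.** *Suppose $k<r_2$ and (3.3) holds. On $\mathcal E$, we have $\sigma_{\min}^2(Q'P)\ge1/4$ and*

$$\|(I-RR')A\|\le C\big(\tau_2/\sqrt\lambda+\Delta_2/\lambda\big)\le1/2.$$

**Proof.** The first claim is immediate if $q=p_2$, so let $q=4d<p_2$. Take unit vectors $a\in\mathcal U$ and $v\in\mathcal M(P)$. Write $av'=M+M^\perp$, where $M$ is the projection of $av'$ onto the span of $M_1,\dots,M_d$. By (3.1) and Lemma 2(i),

$$\lambda|M^\perp|^4=\lambda\langle M^\perp,av'\rangle^2\le\|M^\perp\|_G^2\le2\langle M^\perp,HM^\perp\rangle+6\Delta_1|M^\perp|^2\le8\Delta_1|M^\perp|^2.$$

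Hence $|M^\perp|\le1/4$.

The matrix $\sum_iM_i'M_i$ has trace $d$, so its $(q+1)$-th eigenvalue is at most $1/4$. Also $M=\sum_ic_iM_i$ with $\sum_ic_i^2\le1$. For a unit vector $w\perp\mathcal M(Q)$, it follows that

$$|v'w|=|av'w|\le\Big(\sum_i|M_iw|^2\Big)^{1/2}+|M^\perp|\le\frac34.$$

Thus $\|(I-QQ')P\|\le3/4$, and $\sigma_{\min}^2(Q'P)\ge7/16$.

Next, let $b\perp\mathcal M(R)$ be a unit vector. For every $v$, the matrix $bv'$ is orthogonal to the $d$ leading eigenvectors of Step 2. Lemma 2(ii) gives $[bv']\le3|v|$ for all $v$. Apply Lemma 3(ii) to the sample of Step 2, with the identity as row projection and $h=0$. This gives $|A'b|\le C(\tau_2/\sqrt\lambda+\Delta_2/\lambda)$, which is at most $1/2$ when $C_1$ is large. $\square$

**Lemma 5.** *On $\mathcal E$, the seminorm of Step 3 and $\|x\|_\Phi=\langle x,\Phi x\rangle^{1/2}$ satisfy*

$$\|x\|_\Phi\le C([x]+|x|),\qquad [x]\le C(\|x\|_\Phi+|x|).$$

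**Proof.** Write $(\tau,\Delta)=(\tau_3,\Delta_3)$, and note that $\tau\asymp\tau_0$ and $\Delta\asymp\Delta_0$. With $B=\tau_0^2\widehat H+\Delta_0^2I\succ0$,

$$\|x\|_\Phi=\sup_{y\ne0}\frac{|\langle x,\widehat Hy\rangle|}{\langle y,By\rangle^{1/2}}.$$

We have $\widehat H=H-\mu_{\ell q}(H)I$. Since $\ell q>d$, Lemma 2(i) gives $\|\widehat H-H\|\le3\Delta$, and hence

$$\tfrac12G-6\Delta I\preceq\widehat H\preceq\tfrac32G+6\Delta I.$$

Together with $\widehat H\succeq0$ and $\tau^2\le\Delta$, this shows that $\langle y,By\rangle^{1/2}\asymp\tau\|y\|_G+\Delta|y|$. The denominators in the two suprema are therefore equivalent. The numerators differ by at most $3\Delta|x||y|$, and the lemma follows. $\square$

**Proof of Theorems 1 and 2.** We work on $\mathcal E$. By Lemma 4, $\sigma_{\min}^2(R'A)\ge3/4$, so Lemma 3 applies to the sample of Step 3. Note that $v'\Phi_bv=\|bv'\|_\Phi^2$.

By Lemma 3(i), Lemma 5 and the Courant–Fischer theorem, $J(\bar{\mathcal U})\le C$. Hence $J(\widehat{\mathcal W})\le C+1$. For each unit $b\perp\widehat{\mathcal W}$, there is then a subspace of codimension $k$ on which $\|bv'\|_\Phi\le C|v|$. By Lemma 5, $[bv']\le C|v|$ on this subspace. Lemma 3(ii) with $h=k$ gives

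$$\mathrm{dist}(\widehat{\mathcal W},\bar{\mathcal U})\le\begin{cases}C\big(\tau_0/\sqrt\lambda+\Delta_0/\lambda\big),&2k<r_2,\\ C\sqrt{\Delta_0/\lambda},&k<r_2.\end{cases} \tag{A.4}$$

The space $R\bar{\mathcal U}=\mathcal M(RR'A)$ has dimension $r_1$, and each unit vector of $\mathcal U$ lies within $\|(I-RR')A\|$ of it. Therefore

$$\mathrm{dist}(\widehat{\mathcal U},\mathcal U)\le\mathrm{dist}(\widehat{\mathcal W},\bar{\mathcal U})+\|(I-RR')A\|.$$

It remains to substitute the parameters. Condition (3.3) gives $\lambda\ge1$ and $\tau_2^2/\lambda\le C\tau_2/\sqrt\lambda$. Under (A1), the bound in Lemma 4 and the first bound in (A.4) are thus at most $C\psi_0$. The second bound in (A.4) is at most $C\lambda^{-1/2}(T^{-1/4}+\omega^{1/2})$. Under (A2), the corresponding bounds are $C\{\sqrt{p/(\lambda T)}+\lambda^{-1}\}$ and $C\{\sqrt{p/(\lambda T)}+\lambda^{-1/2}\}$. $\square$

**Proof of Theorem 3.** Fix $P$, with columns $P_1,\dots,P_{r_2}$, and fix the last $r_1-1$ columns of $A$. The first column $u$ of $A$ varies in their orthogonal complement $\mathcal F$, which has dimension $p_1-r_1+1\ge2$. The distance between two loading spaces is then the sine of the angle between their vectors $u$.

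All variables are centered Gaussian and independent over time. Unless stated otherwise, the entries of $X_t$ are independent with variance $L=2\lambda$, and $\mathrm{Cov}(\mathrm{vec}\,\eta_t)=I/2$. In each construction, the vectors $\Pi_{\mathcal F}Y_tP_j$ are independent, and we call their covariances $\Sigma_j$. The remaining coordinates of the data are independent of these vectors, and their law is the same under all hypotheses.

In every model below, the factors have variances at least $2\lambda$ and are independent of the at most $r_2$ noise factors. Assumption 3 thus holds for $T\ge T_0$, by the law of large numbers and the regression criterion stated after (3.1).

We use the two-point inequality in the following form. If two laws have Kullback–Leibler divergence at most $1/2$, their total variation distance is at most $1/2$. Any estimator then errs by at least half the distance between the two targets, with probability at least $1/4$ under one of the laws. It suffices to obtain each term of $\psi$ separately.

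*(a) The term $\sqrt{p_1/(\lambda T)}$.* This is the standard lower bound for a spiked covariance (cf. Cai et al., 2013). Take $N_t=0$ and a unit vector $e\in\mathcal F$, and put $h=p_1-r_1$. By a volume argument, the unit ball of $\mathcal F\cap e^\perp$ contains $1/3$-separated points $w_0,\dots,w_M$ with $M\ge3^h-1\ge2^h$.

Let $u_i=(e+\epsilon w_i)/|e+\epsilon w_i|$ with $\epsilon\le1$. The sine of the angle between two of these vectors lies in $[\epsilon/6,2\epsilon]$. The divergence between $N(0,I/2+Lu_iu_i')$ and $N(0,I/2+Lu_0u_0')$ is $L^2/(L+1/2)$ times the squared sine. The divergence between the full samples is therefore at most $8r_2T\lambda\epsilon^2$.

For $\epsilon=c\sqrt{p_1/(\lambda T)}$ with $c$ small, this is at most $(\log M)/64$. Theorem 2.5 of Tsybakov (2009), with $\beta=1/64$, bounds the worst-case probability of an error of at least $\epsilon/12$ from below by

$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2\beta-\sqrt{\frac{2\beta}{\log M}}\Big)>\frac14.$$

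*(b) The term $\omega/\lambda$.* Take $N_t=0$ and unit vectors $u,\tilde u\in\mathcal F$ whose angle has sine $\omega/\lambda$. The matrix $W=\lambda(\tilde u\tilde u'-uu')$ has norm $\omega$. Give each $\eta_tP_j$ the covariance $I/2+W$ under $u$, and $I/2-W$ under $\tilde u$. Both choices satisfy (A1). In both models $\Sigma_j=I/2+\lambda(uu'+\tilde u\tilde u')$, so the laws of the data coincide.

*(c) The additional terms when $r_2\le2k$.* Partition $\{1,\dots,r_2\}$ into sets $J_0$ and $J_1$, each of size at most $k$. Let $e,f\in\mathcal F$ be orthonormal, and define

$$u_\phi=e\cos\phi+f\sin\phi,\qquad u_\phi^\perp=u_{\phi+\pi/2}.$$

Fix $\theta\in[0,\pi/4]$, and put $L_\theta=2L\cos^2\theta\ge L$ and $s=2L\sin^2\theta$. Since $u_{\phi\pm\theta}=u_\phi\cos\theta\pm u_\phi^\perp\sin\theta$,

$$L\big(u_{\phi-\theta}u_{\phi-\theta}'+u_{\phi+\theta}u_{\phi+\theta}'\big)=L_\theta\,u_\phi u_\phi'+s\,u_\phi^\perp u_\phi^{\perp\prime}. \tag{A.5}$$

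We compare two models, in which the $\xi_{j,t}$ are independent $N(0,L)$ variables.

- In Model 0, $u=u_0$. The first row of $X_t$ has variance $L_\theta$ on $J_0$ and $L$ on $J_1$. The noise is $N_t=u_{2\theta}\sum_{j\in J_1}\xi_{j,t}P_j'$.
- In Model 1, $u=u_\theta$. The first row of $X_t$ has variance $L$ on $J_0$ and $L_\theta$ on $J_1$. The noise is $N_t=u_{-\theta}\sum_{j\in J_0}\xi_{j,t}P_j'$.

Both noises have the form (1.1) with $k_1=1$ and $k_2\le k$. By (A.5), the matrices $\Sigma_j-I/2$ are as follows.

| | $j\in J_0$ | $j\in J_1$ |
|---|---|---|
| Model 0 | $L_\theta u_0u_0'$ | $L_\theta u_\theta u_\theta'+s\,u_\theta^\perp u_\theta^{\perp\prime}$ |
| Model 1 | $L_\theta u_0u_0'+s\,u_0^\perp u_0^{\perp\prime}$ | $L_\theta u_\theta u_\theta'$ |

The loading spaces are at distance $\sin\theta=\sqrt{s/(4\lambda)}$. For each $j$, however, the two laws differ only in one independent coordinate, whose variance is $1/2$ in one model and $1/2+s$ in the other. The divergence between these two normal laws is at most $s^2$ in either direction. The full divergence is thus at most $r_2Ts^2$. Taking $s=(2r_2T)^{-1/2}$ gives the term $\lambda^{-1/2}T^{-1/4}$.

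Now take $s=\omega$. In Model 0, add $s\,u_0^\perp u_0^{\perp\prime}$ to $\mathrm{Cov}(\eta_tP_j)$ for $j\in J_0$. In Model 1, add $s\,u_\theta^\perp u_\theta^{\perp\prime}$ for $j\in J_1$. Condition (A1) still holds, and the two laws are now equal. This gives the term $\sqrt{\omega/\lambda}$. Both choices of $s$ are compatible with $\theta\le\pi/4$, because $\lambda\ge1$.

For Remark 3(ii), return to $\mathrm{Cov}(\mathrm{vec}\,\eta_t)=I/2$. Let all factors and noise factors be independent stationary AR(1) series with a common fixed coefficient and the variances above. Let $\Gamma$ be their $T\times T$ correlation matrix. The coordinate that differs between the models has covariance $I/2$ or $I/2+s\Gamma$. The full divergence is at most $r_2s^2\,\mathrm{tr}(\Gamma^2)=O(Ts^2)$, so the same bound follows, with constants that depend on the coefficient.

*(d) The case $r_2\le k$.* Use independent copies over $t$ of the first construction in the proof of Proposition 1, scaled by $\sqrt L$. The laws coincide, and the loading spaces are at distance one. $\square$

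**Proof of Theorem 4.** Fix $\alpha$. Eventually (3.3) and Assumption 3 hold, and we work on $\mathcal E$. As shown above, $J(\bar{\mathcal U})\le C$, which is eventually below $K_T$. Hence $\widehat r_1\le r_1$.

Suppose $\dim\mathcal W<r_1$ and $J(\mathcal W)\le K_T$. There is a unit vector $b\in\bar{\mathcal U}\cap\mathcal W^\perp$. By Lemma 5, $[bv']\le C\sqrt{K_T}\,|v|$ on a subspace of codimension $k$. Lemma 3(ii) then gives

$$1=|\Pi_{\bar{\mathcal U}}b|\le C\sqrt{K_T\Delta_0/\lambda},$$

which is eventually false. Thus $\liminf\Pr(\widehat r_1=r_1)\ge1-2\alpha$, and $\alpha$ is arbitrary. $\square$
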